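# EXACT MINIMAX ESTIMATION IN A PROPORTIONAL ADDITIVE MODEL WITH INDEPENDENT COVARIATES AND MANY UNKNOWN COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a proportional additive model, all components are multiples of one function. The asymptotic minimax risk for the shape of this function is found, with its constant, when the coefficient vector has a fixed length and otherwise ranges over an arbitrary known set. The covariates are independent and uniform, their number $d$ is subexponential in the sample size $n$, the errors are Gaussian, and the Sobolev smoothness exceeds $1/2$. The risk is Pinsker's univariate risk at the effective sample size $nR^2/(1-R^2)$, where $R^2$ is the best predictive $R^2$ attainable over the same set in a Gaussian linear model. This formula holds when $R^2$ has a positive limit that is stable under small relative changes of $n$; upper and lower bounds hold in general. The coefficients need not be consistently estimable. When their direction is unrestricted, the constant is explicit up to $d=o(n^2)$, which is exactly the range where the shape can be estimated consistently. In that case the minimax rate is also found for a class of known dependent designs.

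*Key words and phrases:* Cross-fitting, effective sample size, incidental parameters, oracle efficiency, Pinsker constant, universality.

## 1. Introduction

In nonparametric GARCH models, past returns act on volatility through a single curve, with weights that fade slowly over many lags. This led Yang (2002) to the proportional additive model (PAM)

$$Y=c_1g(X_1)+\cdots+c_dg(X_d)+\varepsilon=\mathbf c^Tg(\mathbf X)+\varepsilon, \tag{1.1}$$

where $\mathbf c$ belongs to a parametric family. For fixed $d$ and known $\mathbf c$, he constructed an estimator of $g$ that matches a univariate "oracle" smoother. His simulations suggested that adding variables does little harm, whereas not knowing the coefficients does a good deal. This raises the question of exactly how much is lost by not knowing $\mathbf c$, for a general family of coefficients and a large number of variables.

Carroll, Härdle and Mammen (2002), Linton and Mammen (2005), and Wang, Feng, Song and Yang (2012) developed the model and its time series versions, with weights governed by finitely many parameters. For general additive models, Horowitz, Klemelä and Mammen (2006) showed that a component can be estimated with the univariate minimax constant. Growing dimension is treated by Raskutti, Wainwright and Yu (2012), Gregory, Mammen and Wahl (2021), and Jirak, Meister and Rohde (2026). The oracle results in this literature concern situations where the nuisance part of the regression can be estimated consistently.

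I answer the question without that restriction, for i.i.d. data with independent uniform covariates, Gaussian errors, a fixed signal-to-noise ratio, Sobolev smoothness above $1/2$, and $\log d=o(n)$. The minimax risk for the shape of $g$ is that of Pinsker (1980) at the effective sample size

$$N=\frac{nR^2}{1-R^2}. \tag{1.2}$$

If $\mathbf c$ is known, $R^2$ is the population coefficient of determination. In general it is the largest fraction of the variance of a new response that can be predicted from the sample, uniformly over the family. The exact formula requires this fraction to have a positive limit with no jump at the given sample size. No convexity, symmetry or sparsity of the family is assumed. For coefficients of unrestricted direction, the univariate rate is attainable exactly when $d=O(n)$, and consistency exactly when $d=o(n^2)$.

There are related phenomena elsewhere. Chamberlain and Imbens (2004) handle many instruments by a normal prior on the nuisance coefficients. One factor of a noisy rank-one matrix can be estimable when the other is not, see Cai and Zhang (2018) and Montanari and Wu (2022); Section 4 draws on both ideas. I know of no earlier exact bound of the form (1.2) for an arbitrary nuisance set.

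Section 2 turns a predictor with a guaranteed $R^2$ into an estimator attaining (1.2). Section 3 gives the minimax theorem. Section 4 treats unrestricted coefficients, and Section 5 contains examples. Formal assumptions and all proofs are collected in the Appendix.

## 2. Estimation When a Predictor is Given

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be an i.i.d. sample from (1.1), with $\varepsilon\sim N(0,1)$ and $\mathbf X$ uniform on $[0,1]^d$. The vector $\mathbf c$ lies in a known subset $\mathcal C_n$ of the sphere $|\mathbf c|=\rho$, where $\rho>0$ is fixed. Put $\phi_{2j-1}(x)=\sqrt2\cos2\pi jx$ and $\phi_{2j}(x)=\sqrt2\sin2\pi jx$. The function $g$ is centered and normalized, and belongs to

$$\mathcal G=\Big\{\sum_{k\ge1}\theta_k\phi_k:\ \sum\theta_k^2=1,\ \sum k^{2s}\theta_k^2\le Q\Big\},\qquad s>1/2,\quad Q>1.$$

These are Assumptions A1-A4. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. Since a factor can be moved between $\mathbf c$ and $g$, the loss and the minimax risk are taken to be

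$$D(\widehat g,g)=\min_{t\in\mathbb R}\|t\widehat g-g\|^2,\qquad M_n=\inf_{\widehat g}\sup_{\mathbf c\in\mathcal C_n,\,g\in\mathcal G}ED(\widehat g,g).$$

Estimators may be randomized. Pinsker's cutoff and risk at sample size $N$ are

$$K=\Big\{\frac{(Q-1)(s+1)(2s+1)N}{s}\Big\}^{1/(2s+1)},\qquad \mathcal P(N)=\frac{s}{s+1}\,\frac KN\asymp N^{-2s/(2s+1)}. \tag{2.1}$$

Here $Q-1$ replaces the usual $Q$ because of the normalization $\|g\|=1$.

Divide the sample into $L$ equal folds $I_1,\ldots,I_L$, discarding any remainder. Suppose that some rule, applied to the data outside $I_l$, returns a pilot $\widehat{\mathbf c}_l\in\mathbb R^d$, $\widetilde g_l\in\mathcal G$. Given a target $R^2>0$, call the pilot *good* if, for a new observation,

$$E\{Y-\widehat{\mathbf c}_l^T\widetilde g_l(\mathbf X)\}^2\le(1-R^2)EY^2, \tag{2.2}$$

the pilot being held fixed. With $q=(1+\rho^2)R^2$, this reads $2\mathbf c^T\widehat{\mathbf c}_l\langle g,\widetilde g_l\rangle\ge q+|\widehat{\mathbf c}_l|^2$. The right side is at least $2\sqrt q|\widehat{\mathbf c}_l|$, so rescaling to $|\widehat{\mathbf c}_l|^2=q$ preserves (2.2). This rescaling is always made.

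Define

$$T_{lk}=q\langle\widetilde g_l,\phi_k\rangle+\frac Ln\sum_{i\in I_l}\{Y_i-\widehat{\mathbf c}_l^T\widetilde g_l(\mathbf X_i)\}\,\widehat{\mathbf c}_l^T\phi_k(\mathbf X_i).$$

Fix $k_0$ with $Qk_0^{-2s}\le1/2$, and let $\iota_l$ be the sign of $\sum_{k\le k_0}T_{lk}T_{1k}$. With $N$ from (1.2) and $K$ from (2.1), the estimator is

$$\widehat g=\sum_k\lambda_k\Big(\sum_{l=1}^L\iota_lT_{lk}\Big)\phi_k,\qquad\lambda_k=\Big(1-K^{-s}\sqrt{k^{2s}-1}\Big)_+. \tag{2.3}$$

**Theorem 1.** *Assume* A1-A4*, fix $L\ge2$, and let $R^2=R_n^2$ satisfy $nR^2\to\infty$. If each pilot is good with probability $1-o\{\mathcal P(N)\}$, uniformly over $\mathcal C_n\times\mathcal G$, then the estimator* (2.3) *satisfies*

$$\sup_{\mathbf c\in\mathcal C_n,\,g\in\mathcal G}ED(\widehat g,g)\le\{1+o(1)\}\mathcal P(N).$$

Cross-fitting is due to Schick (1986), see also Chernozhukov et al. (2018). Its usual analysis needs a consistent pilot. Without one, covariances between folds can affect the limit, as in Jiang, Mukherjee, Sen and Sur (2022). Here a Bessel inequality shows that these covariances, summed over all frequencies, are only of the order of the variance at one frequency. Hence neither consistency nor stability of the pilot is needed.

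## 3. The Exact Minimax Risk

Consider the linear model with $m$ observations

$$Y_i=\mathbf c^T\boldsymbol\xi_i+\varepsilon_i,\qquad i=1,\ldots,m. \tag{3.1}$$

Let $v_n(m)=\inf_{\widehat{\mathbf c}}\sup_{\mathbf c\in\mathcal C_n}E|\widehat{\mathbf c}-\mathbf c|^2$ be its minimax risk when $\boldsymbol\xi_i\sim N(0,I_d)$. An error $v$ corresponds to $R^2=(\rho^2-v)/(1+\rho^2)$, for which $R^2/(1-R^2)$ equals

$$J(v)=\frac{\rho^2-v}{1+v}.$$

The function $v_n(m)$ is nonincreasing and can drop abruptly, so define

$$\underline v=\lim_{t\downarrow1}\liminf_nv_n(\lfloor tn\rfloor),\qquad\overline v=\lim_{t\uparrow1}\limsup_nv_n(\lfloor tn\rfloor).$$

**Theorem 2.** *Assume* A1-A4 *and $\log d=o(n)$. For any sequence of sets $\mathcal C_n$,*

$$J(\underline v)^{-2s/(2s+1)}\le\liminf_n\frac{M_n}{\mathcal P(n)}\le\limsup_n\frac{M_n}{\mathcal P(n)}\le J(\overline v)^{-2s/(2s+1)},$$

*where a negative power of zero is infinite. In particular, if $\underline v=\overline v=v<\rho^2$, then*

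$$M_n=\{1+o(1)\}\,\mathcal P\{nJ(v)\}. \tag{3.2}$$

*Moreover, all limit points of the minimax excess prediction risk in model* (1.1) *lie in $[\underline v,\overline v]$.*

By the last statement, the $R^2$ in (1.2) can be computed either in the PAM or in the Gaussian linear model. The condition $\underline v=\overline v$ is mild. If $v_n(\lfloor tn\rfloor)$ converges for each $t$, the limit is monotone in $t$, and the condition says only that $t=1$ is not one of its countably many jumps.

When $\underline v=\overline v=v$, there are three cases. If $v=0$, not knowing $\mathbf c$ costs nothing. If $0<v<\rho^2$, the univariate rate survives with a larger constant. If $v=\rho^2$, that rate is lost.

**Corollary 1.** *Under the assumptions of Theorem* 2*, suppose that for every $\eta>0$ the set $\mathcal C_n$ can be covered by $e^{o(n)}$ balls of radius $\eta$. Then $M_n\sim\mathcal P(n\rho^2)$, as when $\mathbf c$ is known.*

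## 4. Unrestricted Coefficients

In this section $\mathcal C_n$ is the whole sphere. Dicker (2016, Corollaries 2 and 3) proved that, if $d/m\to\kappa\in(0,\infty)$, then $v_n(m)$ tends to the positive root of $\kappa(\rho^2-v)(1+v)=\rho^2v$. The root is continuous in $\kappa$. Substituting $v=(\rho^2-J)/(1+J)$ and applying (3.2) gives the following.

**Corollary 2.** *Under* A1-A4*, with $\mathcal C_n$ the whole sphere and $d/n\to\kappa\in(0,\infty)$, one has $M_n\sim\mathcal P(nJ)$, where $J$ is the positive root of*

$$\kappa(1+\rho^2)^2J=\rho^2(\rho^2-J)(1+J). \tag{4.1}$$

When $d/n\to\infty$, Dicker showed that the zero estimator of $\mathbf c$ is asymptotically minimax in (3.1). The shape of $g$ may nevertheless be estimable. The next result allows the dependent designs of Assumption A5, which have a known law, bounded concurvity and a fourth-moment bound.

**Theorem 3.** *Under* A1-A3 *and* A5*, with $\mathcal C_n$ the whole sphere and any $d=d_n$,*

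$$M_n\asymp\min\Big\{1,\Big(\frac1n+\frac d{n^2}\Big)^{2s/(2s+1)}\Big\}.$$

**Theorem 4.** *Under* A1-A4*, with $\mathcal C_n$ the whole sphere, $d/n\to\infty$ and $d=o(n^2)$,*

$$M_n\sim\mathcal P\Big\{\frac{n^2\rho^4}{d(1+\rho^2)^2}\Big\}.$$

This agrees with (4.1) as $\kappa\to\infty$.

## 5. Examples

Assume A1-A4 and $\log d=o(n)$ throughout this section.

**Example 1.** Let $c_\alpha$ be proportional to $\gamma^{\alpha-1}$, with $\gamma\in[0,1]$ unknown. This family is a curve whose length is at most polynomial in $d$. Corollary 1 applies, so not knowing $\gamma$ costs nothing to first order, even for $\gamma$ near one and $d$ far above $n$. The effective sample size is $\sum_\alpha\gamma^{2(\alpha-1)}$ times that of the one-component model which serves as the oracle in Yang (2002). For his values $\gamma=0.7$ and $d=3$, the factor is $1.73$.

**Example 2.** Let $\mathbf c$ have at most $k$ nonzero entries, with $k\log(ed/k)=o(n)$. Corollary 1 applies again, with no lower bound on the size of those entries.

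**Example 3.** Let the direction of $\mathbf c$ be unrestricted and let $\rho=1$, so that the regression explains half the variance. By (4.1), the effective sample size is the fraction $\sqrt{1+4\kappa^2}-2\kappa$ of its value for known $\mathbf c$. This is $82\%$ at $d=n/10$, $24\%$ at $d=n$, and $2.5\%$ at $d=10n$.

In summary, the family of coefficients affects the estimation of $g$ in Theorem 2 only through how well it allows one to predict. The step (2.3) is explicit, as are the estimators behind Theorems 3 and 4. The pilot constructed for a general $\mathcal C_n$ is not computationally efficient. The results concern the i.i.d. regression model, and do not cover the GARCH time series or an unknown design law.

## Appendix

The assumptions are as follows.

A1: *The observations are i.i.d. from* (1.1)*, and $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$.*

A2: *$g\in\mathcal G$, where $s>1/2$ and $Q>1$ are fixed and known.*

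A3: *$\mathbf c\in\mathcal C_n$, a known nonempty subset of the sphere of fixed radius $\rho>0$ in $\mathbb R^d$.*

A4: *The coordinates of $\mathbf X$ are independent and uniform on $[0,1]$.*

A5: *The law of $\mathbf X$ is known and has uniform marginals. There is a constant $B$ such that, for all $\mathbf c\in\mathcal C_n$, $g\in\mathcal G$ and $F=\sum_\alpha f_\alpha(X_\alpha)$ with $\int f_\alpha=0$ and $\sum\|f_\alpha\|^2=1$,*

$$B^{-1}\le EF^2\le B,\qquad E[\{\mathbf c^Tg(\mathbf X)\}^2F^2]\le B.$$

Expanding the squares shows that A5 holds under A4. It also holds for independent blocks of bounded size, with uniform marginals and joint densities bounded away from zero.

Below, $C$ denotes a constant not depending on $n$. Since $\phi_{2j-1}^2+\phi_{2j}^2=2$, summation by parts gives

$$\Big|\sum_kw_k\{\phi_k^2(x)-1\}\Big|\le2 \tag{A.1}$$

for nonincreasing weights $w_k\in[0,1]$ on any finite interval of integers.

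**Proof of Theorem 1.** Changing the signs of both $\widehat{\mathbf c}_l$ and $\widetilde g_l$ only changes the sign of $T_{lk}$, so one may assume $A_l=\mathbf c^T\widehat{\mathbf c}_l\ge0$. Given the pilot, $T_{lk}$ has mean $A_l\theta_k$. A good pilot has $A_l\ge q$. Put $Z_{lk}=T_{lk}-A_l\theta_k$ if pilot $l$ is good, and $Z_{lk}=0$ otherwise.

The residual in $T_{lk}$ is $\varepsilon+\sum_\alpha f_\alpha(X_\alpha)$, where $f_\alpha=c_\alpha g-\widehat c_{l\alpha}\widetilde g_l$. Thus $Z_{lk}=\mathbf a_l^T\mathbf U_{lk}$ for two square summable sequences. The entries of $\mathbf U_{lk}$ are the centered averages over $I_l$ of

$$\varepsilon\phi_k(X_\beta)\qquad\text{and}\qquad j^{-s}\phi_j(X_\alpha)\phi_k(X_\beta).$$

The matching entries of $\mathbf a_l$ are $\widehat c_{l\beta}$ and $j^s\langle f_\alpha,\phi_j\rangle\widehat c_{l\beta}$, or zero if the pilot is not good. The vector $\mathbf a_l$ does not depend on fold $l$, and $|\mathbf a_l|^2\le Cq$.

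For centered functions $h_{\alpha\beta}$,

$$\operatorname{Var}\sum_{\alpha,\beta}\phi_j(X_\alpha)h_{\alpha\beta}(X_\beta)\le2\sum_{\alpha,\beta}\|h_{\alpha\beta}\|^2,$$

because terms with different index sets $\{\alpha,\beta\}$ are uncorrelated. Sum over $j$ by the triangle and Cauchy–Schwarz inequalities, using $\sum j^{-2s}<\infty$. For fixed vectors $\mathbf b_k$ this gives

$$E\Big(\sum_k\mathbf b_k^T\mathbf U_{lk}\Big)^2\le\frac Cn\sum_k|\mathbf b_k|^2. \tag{A.2}$$

By duality, $\sum_k|E(\zeta\mathbf U_{lk})|^2\le CE\zeta^2/n$ for every scalar random variable $\zeta$.

Let $l\ne l'$, and condition on the remaining folds and on any randomization. Then $\mathbf a_l$ is a function of fold $l'$, and $\mathbf a_{l'}$ is a function of fold $l$. Hence

$$EZ_{lk}Z_{l'k}=\sum_{u,w}E(U_{lk,u}\,a_{l',w})\,E(a_{l,u}\,U_{l'k,w}).$$

The Cauchy–Schwarz inequality and the dual form of (A.2) yield

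$$\sum_k|EZ_{lk}Z_{l'k}|\le Cq/n. \tag{A.3}$$

For a fixed good pilot, independence of the coordinates and (2.2) bound the second moment of one summand of $T_{lk}$ by

$$q(1+\rho^2-q)+2\Big\langle\sum_\alpha\widehat c_{l\alpha}f_\alpha,\phi_k\Big\rangle^2+\sum_\alpha\widehat c_{l\alpha}^2\int f_\alpha^2(\phi_k^2-1).$$

Summed with weights $\lambda_k^2$, the last two terms contribute $O(q)$, by Bessel's inequality and (A.1). Put $Z_k=\sum_lZ_{lk}$ and note that $N=nq/(1+\rho^2-q)$. Together with (A.3),

$$(Lq)^{-2}\sum_k\lambda_k^2EZ_k^2\le N^{-1}\Big(\sum_k\lambda_k^2+C\Big). \tag{A.4}$$

One has $\sum_{k\le k_0}\theta_k^2\ge1/2$. By (A.2) and Markov's inequality, $\sum_{k\le k_0}Z_{lk}^2\le q^2/100$ for all $l$, except with probability $O(1/N)$. If this holds and all pilots are good, then every $\iota_l=1$. With $A=\sum_lA_l\ge Lq$, one then has

$$D(\widehat g,g)\le\sum_k\{\lambda_kZ_k/A-(1-\lambda_k)\theta_k\}^2.$$

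The squared bias is at most $K^{-2s}\sum(k^{2s}-1)\theta_k^2\le(Q-1)K^{-2s}$. By (A.2), the cross term has expected absolute value $O(K^{-s}N^{-1/2})=o(K/N)$. The exceptional event contributes $o(K/N)$, since $D\le1$. By (2.1) and (A.4), the risk is at most

$$\{1+o(1)\}\frac KN\Big\{\frac{s}{(s+1)(2s+1)}+\int_0^1(1-x^s)^2dx\Big\}=\{1+o(1)\}\mathcal P(N).\qquad\square$$

The next three lemmas concern (3.1) when the entries of the $\boldsymbol\xi_i$ are i.i.d. with a law $\nu\in\mathcal N$. Here $\mathcal N$ consists of all laws with mean zero, variance one and sub-Gaussian norm below a fixed bound. The bound is chosen so that $\mathcal N$ contains $N(0,1)$, the laws of $g(X_1)$ for $g\in\mathcal G$, and all standardized laws on $[-2,2]$.

Two consequences of Bernstein's inequality are used, both uniform in $\nu$.

*Validation.* Given $H$ predictors with uniformly sub-Gaussian residuals, select one by least squares on $\lfloor\eta n\rfloor$ fresh observations. Its prediction error is within $\eta$ of the best in the list, except with probability

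$$2He^{-b_1n},\qquad b_1=b_1(\eta)>0. \tag{A.5}$$

*Large coordinates are learned.* The average $m^{-1}\sum Y_i\boldsymbol\xi_i$ is within $\tau/2$ of $\mathbf c$ in the maximum norm, except with probability $2de^{-b_2m}$, where $b_2=b_2(\tau)>0$. Under any prior, a posterior draw $\mathbf c^*$ has the same joint law with the data as $\mathbf c$. Therefore

$$P(|\mathbf c^*-\mathbf c|_\infty>\tau)\le4de^{-b_2m}. \tag{A.6}$$

The first lemma uses Lindeberg's method as in Korada and Montanari (2011), with the row-wise polynomial approximation of Montanari and Saeed (2022).

**Lemma A.1.** *Fix $t,\delta>0$ and an integer $r\ge1$, and let $m=\lfloor tn\rfloor$. There are $\tau,b_3>0$ with the following property. Let $\omega$ be a nonzero finite measure on tuples $(\mathbf u_1,\ldots,\mathbf u_r)$ with $|\mathbf u_j|\le2\rho$ and $|\mathbf u_j|_\infty\le\tau$. Put*

$$F=\log\int\exp\Big\{-\frac12\sum_{i\le m}\sum_{j\le r}(\varepsilon_i+\mathbf u_j^T\boldsymbol\xi_i)^2\Big\}d\omega,$$

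*and let $f$ be the mean of $F$ under the Gaussian design. Then $P(|F-f|>\delta n)\le2e^{-b_3n}$ for every $\nu\in\mathcal N$.*

**Proof.** Let $F^{(i)}$ be $F$ with row $i$ omitted. Then $F-F^{(i)}=\log U$, where

$$U=\int\exp\Big\{-\frac12\sum_j(\varepsilon_i+\mathbf u_j^T\boldsymbol\xi_i)^2\Big\}d\omega_i$$

and $\omega_i$ is a probability measure depending only on the other rows. By Jensen's inequality,

$$0\le-\log U\le\frac12\int\sum_j(\varepsilon_i+\mathbf u_j^T\boldsymbol\xi_i)^2d\omega_i.$$

So $\log U$ is uniformly subexponential given the other rows. The martingale differences of $F$ are those of the variables $\log U$, and Bernstein's inequality for martingales gives $P(|F-EF|>\delta n/2)\le2e^{-b_3n}$.

Now replace $\boldsymbol\xi_i$ by a Gaussian vector, keeping the other rows fixed. Each power $U^k$ is an average of functions of $kr$ linear forms in $\boldsymbol\xi_i$, and these functions have bounded third derivatives. Since $\sum_\alpha|u_{j\alpha}|^3\le4\rho^2\tau$, replacing one coordinate at a time changes $EU^k$ by at most $C_k\tau$ in total.

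By the subexponential bound, $\log\max(U,x_0)$ approximates $\log U$ in mean, uniformly as $x_0\downarrow0$. The function $\log\max(x,x_0)$ is uniformly approximable by polynomials on $[0,1]$. For small $\tau$, therefore, $E\log U$ changes by at most $\delta/(2t)$. Replacing all rows in turn gives $|EF-f|\le\delta n/2$. $\square$

For a prior on $\mathcal C_n$, let $V_m$ be the trace of the posterior covariance of $\mathbf c$ after $m$ observations. The next lemma says that an accuracy level is either attainable with overwhelming probability under every design law, or is obstructed by a single prior under every design law.

**Lemma A.2.** *Let $\log d=o(n)$. Fix $a\in[0,\rho^2]$ and $t,\eta>0$, and let $m=\lfloor tn\rfloor$. There is $b>0$ such that, for each large $n$, at least one of the following holds.*

(i) *For every $\nu\in\mathcal N$, some estimator based on $m+\lfloor\eta n\rfloor$ observations has $|\widehat{\mathbf c}|\le\rho$ and $\sup_{\mathcal C_n}P(|\widehat{\mathbf c}-\mathbf c|^2>a+2\eta)\le e^{-bn}$.*

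(ii) *Some finitely supported prior on $\mathcal C_n$ has $E(a-V_m)_+\le\eta$ for every $\nu\in\mathcal N$.*

**Proof.** Suppose (ii) fails. Take $r\ge2\rho^2/\eta$, $p=\eta/(8\rho^2)$, $\delta=b_1(\eta)/8$, and $\tau$ from Lemma A.1.

Give any nonempty finite set $\mathcal A\subset\mathcal C_n$ the uniform prior. For some $\nu_0\in\mathcal N$, $E(a-V_m)_+>\eta$. Let $\mathbf c_1^*,\ldots,\mathbf c_r^*$ be independent posterior draws with average $\overline{\mathbf c}$. Given the data, $|\overline{\mathbf c}-\mathbf c|^2$ has mean $(1+1/r)V_m\le V_m+\eta/2$. Jensen's inequality gives $E(a-|\overline{\mathbf c}-\mathbf c|^2)_+>\eta/2$, so that $P(|\overline{\mathbf c}-\mathbf c|^2\le a)>4p$ under $\nu_0$.

For each $\mathbf c\in\mathcal A$, define the sets of tuples

$$\mathcal E_0=\{\max_j|\mathbf c_j^*-\mathbf c|_\infty\le\tau\},\qquad\mathcal E_1=\mathcal E_0\cap\{|\overline{\mathbf c}-\mathbf c|^2\le a\}.$$

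By (A.6), $\mathcal E_1$ has overall probability at least $3p$ under $\nu_0$. Apply Lemma A.1 with $\mathbf u_j=\mathbf c-\mathbf c_j^*$, taking for $\omega$ the product prior restricted to $\mathcal E_0$ or to $\mathcal E_1$. This defines $F_0,F_1$ and their Gaussian means $f_0,f_1$. The posterior probabilities of the two sets satisfy

$$\Pi(\mathcal E_1)=\Pi(\mathcal E_0)e^{F_1-F_0}.$$

Call $\mathbf c$ *easy* if $\mathcal E_1$ is nonempty and $f_1-f_0\ge-3\delta n$. This definition does not involve $\nu$. If the true $\mathbf c$ is not easy, then $E\Pi(\mathcal E_1)\le e^{-\delta n}+4e^{-b_3n}$ under $\nu_0$. Hence a fraction at least $2p$ of $\mathcal A$ is easy.

Now take any $\nu\in\mathcal N$. By (A.6) and Markov's inequality, all but a fraction $p$ of the vectors in $\mathcal A$ satisfy $P_{\mathbf c}\{\Pi(\mathcal E_0)<1/2\}\le8rde^{-b_2m}/p$. For the easy ones among them, $\Pi(\mathcal E_1)\ge e^{-5\delta n}/2$ except with exponentially small probability. Draw a list of $\lceil e^{6\delta n}\rceil$ copies of $\overline{\mathbf c}$, independently given the data. For a fraction at least $p$ of the vectors $\mathbf c\in\mathcal A$, the list then contains a point within squared distance $a$ of $\mathbf c$, except with exponentially small probability. All bounds are uniform in $\mathcal A$ and $\nu$.

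Start from an $e^{-n}$-net of $\mathcal C_n$ with at most $(1+2\rho e^n)^d$ points. Remove the vectors just served, and repeat with the remainder. The successive sets do not depend on the data, and the net is exhausted in $O(nd)=e^{o(n)}$ rounds. The union of the lists has at most $e^{7\delta n}$ points. By (A.5), validation selects one within squared distance $a+\eta$ of $\mathbf c$, except with exponentially small probability.

Passing from a net point to a vector within $e^{-n}$ of it changes the law of the data by $O(\sqrt ne^{-n})$ in total variation. This proves (i). $\square$

The next lemma evaluates the contribution of one observation. Its Gaussian approximation follows Diaconis and Freedman (1984). Deducing small posterior correlations from a slowly changing Bayes risk is an idea used by Reeves and Pfister (2019).

**Lemma A.3.** *Let $\mathbf c$ have a law $\Pi$ on the sphere of radius $\rho$, with mean $\boldsymbol\mu$, covariance $\Sigma$ and $v=\operatorname{tr}\Sigma$. Let $(\boldsymbol\xi,Y)$ be one observation from* (3.1)*, with $\nu\in\mathcal N$.*

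(a) *$E|\mathbf c-E(\mathbf c\mid\boldsymbol\xi,Y)|^2\le v-\operatorname{tr}(\Sigma^2)/C$.*

(b) *Along any sequence of $(d,\Pi,\nu)$ with $\operatorname{tr}(\Sigma^2)\to0$ and $E|\mathbf c-\boldsymbol\mu|_\infty\to0$, one has $E|E(\varepsilon\mathbf c\mid\boldsymbol\xi,Y)|^2-J(v)\to0$.*

**Proof.** The estimator $\boldsymbol\mu+\lambda\Sigma\boldsymbol\xi(Y-\boldsymbol\mu^T\boldsymbol\xi)$ has risk at most $v-2\lambda\operatorname{tr}(\Sigma^2)+C\lambda^2\operatorname{tr}(\Sigma^2)$. Taking $\lambda=1/C$ proves (a).

For (b), pass to a subsequence on which $v\to v_0$. Let $\mathbf u,\mathbf u'$ be independent copies of $\mathbf c-\boldsymbol\mu$. In probability, $\mathbf u^T\mathbf u'\to0$, $|\mathbf u|_\infty\to0$ and $|\mathbf u|^2=v-2\boldsymbol\mu^T\mathbf u\to v_0$. By Lyapunov's theorem, $(\mathbf u^T\boldsymbol\xi,\mathbf u'^T\boldsymbol\xi)$ tends in law to $N(0,v_0I_2)$. Computing two moments shows that, for bounded continuous $h$, the average $E_\Pi h(\mathbf u^T\boldsymbol\xi)$ tends in mean square to $\int h\,dN(0,v_0)$.

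With $\varphi$ the standard normal density,

$$E|E(\varepsilon\mathbf c\mid\boldsymbol\xi,Y)|^2=E\int\frac{|E_\Pi\{(\boldsymbol\mu+\mathbf u)\varphi'(y-\mathbf u^T\boldsymbol\xi)\}|^2}{E_\Pi\varphi(y-\mathbf u^T\boldsymbol\xi)}\,dy.$$

Here $|\boldsymbol\mu|^2=\rho^2-v$, and $|E_\Pi(\mathbf u\varphi')|^2$ is at most the largest eigenvalue of $\Sigma$, which tends to zero. For each $y$, the integrand thus tends in probability to $(\rho^2-v_0)p_0'(y)^2/p_0(y)$, where $p_0$ is the $N(0,1+v_0)$ density.

By the Cauchy–Schwarz inequality, the integrand is at most $\rho^2E_\Pi\{(y-\mathbf u^T\boldsymbol\xi)^2\varphi(y-\mathbf u^T\boldsymbol\xi)\}$. This is bounded, and its expected integral over $|y|>T$ is at most $C/T^2$. The limit can therefore be taken under the integral, and equals $J(v_0)$. $\square$

Return to the PAM under A1 and A4, with $m$ observations, a fixed $g$, and a finitely supported prior $\pi$ on the sphere. Let $G$ be the matrix with entries $G_e=g(X_e)$, where $e=(i,\alpha)$. With $\varphi_m$ the $N(0,I_m)$ density, define

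$$\Lambda(G,\mathbf y)=\int\varphi_m(\mathbf y-G\mathbf c)\,d\pi,\qquad W_e=\frac{\partial\log\Lambda}{\partial G_e}=E(\varepsilon_ic_\alpha\mid\text{data}). \tag{A.7}$$

**Lemma A.4.** *Let $|g|\le2$, and partition $[0,1]$ into intervals on each of which $g$ oscillates by at most $\delta$. Let $p\ge1$ and $\|\psi\|\le1$. Suppose that $\int_I\psi g^j=0$ for every interval $I$ of the partition and $0\le j<p$. Then*

$$\sum_{e\ne e'}|E\{W_eW_{e'}\psi(X_e)\psi(X_{e'})\}|\le Cm^2\delta^{2p},$$

*where $C$ depends only on $p$ and $\rho$.*

**Proof.** Write $e'=(i',\alpha')$ and

$$H_{ee'}(G)=E(W_eW_{e'}\mid G)=\int\Lambda^{-1}\,\partial_e\Lambda\,\partial_{e'}\Lambda\,d\mathbf y.$$

Fix the other entries of $G$. On each pair of intervals, subtract from $H_{ee'}$ its Taylor polynomial of degree $p-1$ in $G_e$, and then do the same to the remainder in $G_{e'}$. This leaves the integral against $\psi(X_e)\psi(X_{e'})$ unchanged. So the term $(e,e')$ is at most $\delta^{2p}EH^*_{ee'}$, where $H^*_{ee'}$ is the supremum of $|\partial_e^p\partial_{e'}^pH_{ee'}|$ as the two entries range over $[-2,2]$. It suffices to prove $\sum_{\alpha,\alpha'}H^*_{ee'}\le C$ for all $G$, $i$ and $i'$.

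The derivative is a fixed linear combination of integrals

$$\int\Lambda^{1-r}\prod_{j\le r}\partial_e^{p_j}\partial_{e'}^{p'_j}\Lambda\,d\mathbf y,\qquad r\le2p+2,\quad\sum p_j=\sum p'_j=p+1.$$

Let $\widetilde\Lambda$ be $\Lambda$ with the two entries altered within $[-2,2]$. Let $\Pi$ be the posterior at the unaltered $(G,\mathbf y)$, and put $\boldsymbol\varepsilon=\mathbf y-G\mathbf c$ and $T=C\exp\{C(|\varepsilon_i|+|\varepsilon_{i'}|)\}$. The alteration moves only $\varepsilon_i$ and $\varepsilon_{i'}$, by bounded amounts. Therefore

$$|\partial_e^{p_j}\partial_{e'}^{p'_j}\widetilde\Lambda|\le\Lambda\,E_\Pi\big(|c_\alpha|^{p_j}|c_{\alpha'}|^{p'_j}T\big),\qquad\widetilde\Lambda\ge\Lambda E_\Pi T^{-1}\ge\Lambda/E_\Pi T.$$

Write the product of the $r$ posterior means as a mean over independent draws $\mathbf c_1^*,\ldots,\mathbf c_r^*$. Since $p+1\ge2$, one has $\sum_\alpha\prod_j|c^*_{j\alpha}|^{p_j}\le\rho^{p+1}$, and likewise for $\alpha'$. The sum over $\alpha,\alpha'$ of the bounds on each integral is thus at most $C\int\Lambda(E_\Pi T)^{2r-1}d\mathbf y\le CET^{2r-1}$. This is bounded, because $\boldsymbol\varepsilon$ is standard normal under the joint law. $\square$

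The lower bounds use the following version of Pinsker's prior. Given $N\to\infty$ and $\eta\in(0,1/4)$, take $K$ from (2.1) and $K'=(1-\eta)K$. For $\eta K\le k<K'$ put

$$\sigma_k^2=N^{-1}\{(K'/k)^s-1\},\qquad w_k=\{1-(k/K')^s\}^2,\qquad\theta_k=\sigma_k\zeta_k.$$

The $\zeta_k$ are i.i.d. with a smooth compactly supported density, $E\zeta_k^2=1$, and Fisher information at most $1+\eta$. Define

$$g_\theta=(1-|\theta|^2)^{1/2}\phi_1+\sum\theta_k\phi_k,\qquad h_k=\frac{\partial g_\theta}{\partial\theta_k}=\phi_k-\frac{\theta_k\phi_1}{(1-|\theta|^2)^{1/2}}.$$

Uniformly on the support of the prior,

$$\Delta^2:=\sup_\theta\|g_\theta-\phi_1\|^2=O\{\mathcal P(N)\},\qquad\|g_\theta-\phi_1\|_\infty=O(K^{1/2-s}). \tag{A.8}$$

**Lemma A.5.** *Let $\mathbf c$ have a prior independent of $\theta$. Let $\mathcal I_k$ be the Fisher information for $\theta_k$ with $\mathbf c$ integrated out, averaged over $\theta$. If*

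$$\sum w_k\mathcal I_k\le\{1+o(1)\}N\sum w_k, \tag{A.9}$$

*then every estimator satisfies*

$$E\big[\min\{D(\widehat g,g_\theta),4\Delta^2\}\,1(g_\theta\in\mathcal G)\big]\ge\{1-C_s\eta-o(1)\}\mathcal P(N),$$

*where $C_s$ depends only on $s$.*

**Proof.** One may take $\|\widehat g\|=1$ and $\langle\widehat g,\phi_1\rangle\ge0$. Let $\widehat\theta$ be the vector of the corresponding Fourier coefficients of $\widehat g$, projected onto the ball of radius $\Delta$. For $\Delta\le1/2$, the number $x=\|\widehat g-g_\theta\|^2$ is at most $3$, and $D=x-x^2/4$. Hence

$$\min(D,4\Delta^2)\ge(1-\Delta^2)\min(x,4\Delta^2)\ge(1-\Delta^2)|\widehat\theta-\theta|^2. \tag{A.10}$$

The van Trees inequality (Gill and Levit (1995)) bounds the quadratic Bayes risk below by the reciprocal of the average Fisher information plus the information of the prior. With the convexity of $1/x$, it gives

$$(1+\eta)E(\widehat\theta_k-\theta_k)^2\ge\frac1{\mathcal I_k+\sigma_k^{-2}}\ge\frac{\sqrt{w_k}}N-\frac{w_k(\mathcal I_k-N)}{N^2}.$$

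Sum over $k$, using (A.9) and $\sum\sqrt{w_k}\ge K's/(s+1)-\eta K-O(1)$.

Finally, $\sum k^{2s}\theta_k^2$ has mean at most $\{1-\eta+o(1)\}(Q-1)$ and variance $O(1/K)$. So $P(g_\theta\notin\mathcal G)\to0$, and by (A.8) the indicator costs $o\{\mathcal P(N)\}$. $\square$

**Proof of Theorem 2.** *Upper bound.* The case $\overline v=\rho^2$ is trivial, so let $\overline v<a<\rho^2$. Choose $t<1$ and then $\eta>0$ such that

$$\limsup_nv_n(\lfloor tn\rfloor)<a-\eta,\qquad t+2\eta<1,\qquad a+4\eta<\rho^2.$$

Alternative (ii) of Lemma A.2, applied to the Gaussian design, would give $v_n(m)\ge EV_m\ge a-\eta$. So (i) holds for all large $n$.

Since $s>1/2$, the class $\mathcal G$ has a finite $\delta$-net in the supremum norm. For each $g^\circ$ in the net, apply the estimator in (i) for the law of $g^\circ(X_1)$ to the data $(g^\circ(\mathbf X_i),Y_i)$. If $\|g-g^\circ\|_\infty\le\delta$, the one-observation likelihood ratio of $(\mathbf c,g)$ to $(\mathbf c,g^\circ)$ has second moment

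$$E\exp[\{\mathbf c^T(g-g^\circ)(\mathbf X)\}^2]\le e^{C\delta^2}$$

for small $\delta$, by Hoeffding's inequality. By the Cauchy–Schwarz inequality, the estimator for $g^\circ$ fails under $g$ with probability at most $e^{-(b-C\delta^2)n/2}$. When it succeeds, $\widehat{\mathbf c}^Tg^\circ(\mathbf X)$ has excess prediction error at most $\{(a+2\eta)^{1/2}+\rho\delta\}^2$. Take $\delta$ so small that this is at most $a+3\eta$ and $C\delta^2<b$.

Validation over the net now gives a pilot with excess error at most $a+4\eta$, except with exponentially small probability. It uses at most $(t+2\eta)n$ observations. Theorem 1, with $1-1/L>t+2\eta$, yields $M_n\le\{1+o(1)\}\mathcal P\{nJ(a+4\eta)\}$. Let $\eta\downarrow0$ and $a\downarrow\overline v$. The excess error of the pilot never exceeds $4\rho^2$, so the upper bound on the prediction risk follows too.

*Lower bound.* Let $0\le a<\underline v$, or $a=0$ if $\underline v=0$. For all sufficiently small $t-1>0$ and $\eta>0$, alternative (ii) of Lemma A.2 holds for large $n$. This is trivial when $a=0$, and otherwise (i) would contradict the definition of $\underline v$.

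Let $\pi$ be the prior in (ii). Since $V_j$ is a supermartingale, Jensen's inequality gives

$$E(a-V_j)_+\le\eta\qquad\text{for all }j\le\lfloor tn\rfloor,\ \nu\in\mathcal N. \tag{A.11}$$

Even with $g$ known, the Bayes excess prediction risk is $EV_n\ge a-\eta$. This proves the lower bound on the prediction risk.

Put $N=tn\{J(a)+(1+\rho^2)\eta\}$ and take the corresponding prior on $\theta$. By (A.8), $|g_\theta|\le2$ for large $n$, so (A.11) holds for every $\theta$. In what follows, posteriors of $\mathbf c$ are computed given $\theta$.

Averaged over $\theta$, the sequence $EV_j$ decreases and lies in $[0,\rho^2]$. Hence there is $m\in(n,tn]$ with $EV_{m-1}-EV_m=O(1/n)$. It suffices to bound the risk with $m$ observations.

Let $\boldsymbol\mu$ and $\Sigma$ be the posterior mean and covariance after $m-1$ observations. Lemma A.3(a) gives $E\operatorname{tr}(\Sigma^2)\to0$, and (A.6) gives $E|\mathbf c-\boldsymbol\mu|_\infty\to0$. Part (b) holds along every sequence, and so uniformly. Apply it to the last row, conditionally on the others. Both quantities in (b) are bounded by $\rho^2$, the rows are exchangeable, and $J$ is decreasing with $|J'|\le1+\rho^2$. With (A.11), and averaging over $\theta$,

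$$\sum_eEW_e^2=m\{EJ(V_{m-1})+o(1)\}\le\{1+o(1)\}N. \tag{A.12}$$

Now fix $\theta$. By (A.7), the score for $\theta_k$ is $\sum_eW_eh_k(X_e)$. For centered $h$, define the quadratic forms

$$S(h)=E\Big\{\sum_eW_eh(X_e)\Big\}^2,\qquad S_0(h)=\sum_eE\{W_e^2h^2(X_e)\}.$$

By the conditional Jensen inequality, both are at most $m\rho^2\|h\|^2$.

Partition $[0,1]$ into $\lceil\sqrt K\rceil$ equal intervals $I$. By (A.8), $g_\theta$ oscillates on each by at most $\delta_n=O(K^{-1/2}+K^{1/2-s})$. Fix $p$ with $n\delta_n^p\to0$. Let $\psi_k$ be $\phi_k$ minus its projection on the span of the functions $1_Ig_\theta^j$, $0\le j<p$. This span contains the constants and has dimension $O(\sqrt K)$. So $\psi_k$ is centered and

$$\sum_k\big(\|\phi_k-\psi_k\|^2+\|h_k-\psi_k\|^2\big)=O(\sqrt K).$$

By the Cauchy–Schwarz inequality,

$$\sum_k\big\{|S(h_k)-S(\psi_k)|+|S_0(\psi_k)-S_0(\phi_k)|\big\}=O(nK^{3/4}).$$

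Lemma A.4 gives $|S(\psi_k)-S_0(\psi_k)|\le C$. Using (A.1), uniformly in $\theta$,

$$\sum w_kS(h_k)\le\Big(\sum w_k+2\Big)\sum_eEW_e^2+O(nK^{3/4}).$$

Average over $\theta$. Since $\sum w_k\asymp K$ and $N\asymp n$, (A.12) yields (A.9). Lemma A.5 then gives $M_n\ge\{1-C_s\eta-o(1)\}\mathcal P(N)$. Let $\eta\downarrow0$, $t\downarrow1$ and $a\uparrow\underline v$. $\square$

**Proof of Corollary 1.** In the Gaussian linear model, apply (A.5) to an $\eta$-net of $\mathcal C_n$ with $e^{o(n)}$ points. As $\eta$ is arbitrary, $\overline v=0$. The same holds when $\mathcal C_n$ is a single point. $\square$

**Proof of Theorem 3.** Put $N_0=(n^{-1}+dn^{-2})^{-1}$. By A5, the centered additive functions $F=\sum f_\alpha(X_\alpha)$ form a Hilbert space. Let $\Psi_{\alpha k}$ be its element satisfying $E(\Psi_{\alpha k}F)=\langle f_\alpha,\phi_k\rangle$ for all $F$. Then $E(Y\Psi_{\alpha k})=c_\alpha\theta_k$, and A5 gives $E(Y\sum b_{\alpha k}\Psi_{\alpha k})^2\le C\sum b_{\alpha k}^2$.

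Let $A_{\alpha k}$ and $A'_{\alpha k}$ be the averages of $Y\Psi_{\alpha k}$ over the two halves of the sample. By their independence,

$$U_{jk}:=\sum_\alpha A_{\alpha j}A'_{\alpha k}=\rho^2\theta_j\theta_k+Z_{jk},\qquad EZ_{jk}^2\le C/N_0.$$

Let $j^*$ maximize $U_{jj}$ over $j\le k_0$. Then $\theta_{j^*}^2\ge1/(4k_0)$, except with probability $O(1/N_0)$. Outside that event, $\widehat g=\sum_{k\le K_1}U_{j^*k}\phi_k$ satisfies

$$D(\widehat g,g)\le QK_1^{-2s}+C\sum_{j\le k_0}\sum_{k\le K_1}Z_{jk}^2. \tag{A.13}$$

Taking $K_1\asymp N_0^{1/(2s+1)}$ when $N_0\ge1$ proves the upper bound.

For the lower bound, it suffices to consider subsequences of three kinds. If $d=O(n)$, fix $\mathbf c$. Then $\mathcal I_k\le Cn$ by A5, and Lemma A.5 applies with $N=Cn$.

If $d/n\to\infty$, take $\mathbf c\sim N(0,\rho^2I_d/d)$. Given the design, the responses are $N(0,\Omega)$ with $\Omega=I_n+\rho^2GG^T/d$. Let $H$ have entries $h_k(X_{i\alpha})$. Then, with $|\cdot|_F$ the Frobenius norm,

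$$\mathcal I_k=\tfrac12E|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}|_F^2,\qquad\dot\Omega=\frac{\rho^2}d(GH^T+HG^T). \tag{A.14}$$

The functions $h_k$ and $g_\theta h_k$ are centered, the latter because $\|g_\theta\|=1$. By A5, every entry of $GH^T$ has second moment $O(d)$. Since $\Omega\ge I_n$, it follows that $\mathcal I_k\le Cn^2/d$.

Replacing $\mathbf c$ by $\rho\mathbf c/|\mathbf c|$ moves the prior onto $\mathcal C_n$. It changes the joint law of $\theta$ and the data by at most $C\sqrt n\,E\big||\mathbf c|-\rho\big|=O(\sqrt{n/d})$ in total variation. The expected truncated loss thus changes by $o(\Delta^2)$.

If also $d=o(n^2)$, apply Lemma A.5 with $N=Cn^2/d$. If $n^2=O(d)$, let only $\theta_2$ vary, with a fixed smooth prior on an interval so short that $g_\theta\in\mathcal G$ and $\Delta\le1/2$. The information is then bounded, and (A.10) with the van Trees inequality keeps $M_n$ away from zero. $\square$

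**Proof of Theorem 4.** Let $N=n^2\rho^4/\{d(1+\rho^2)^2\}$, and start from (A.14). Under A4, $E|\dot\Omega|_F^2=\{2+o(1)\}\rho^4n^2/d$, while $|\dot\Omega|_F\le Cn$ always.

By Vershynin (2012, Theorem 5.39), a $d\times n$ matrix with independent isotropic sub-Gaussian rows has smallest singular value at least $\sqrt d-C\sqrt n$, except with probability $2e^{-n}$. Applied to $G^T$, this gives $\Omega\ge\{1+\rho^2-o(1)\}I_n$ outside such an event. Hence $\mathcal I_k\le\{1+o(1)\}N$. Lemma A.5 and the same change of prior prove the lower bound.

For the upper bound, fix a large $L$ and a small $\eta$. From $n/L$ observations compute the estimator in (A.13), with a large fixed $K_1$. Let $\widetilde g$ be the member of a fine finite net of $\mathcal G$ closest to it in angle. Then $\langle g,\widetilde g\rangle^2\ge1-\eta$, except with probability $O(1/N)$.

From $m=n(1-2/L)$ further observations, form the average $\widehat{\mathbf c}$ of the vectors $\mathbf z_i=Y_i\widetilde g(\mathbf X_i)$. Given $\widetilde g$,

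$$E\mathbf z_i=\langle g,\widetilde g\rangle\mathbf c,\quad E\mathbf z_i\mathbf z_i^T\le CI_d,\quad E|\mathbf z_i|^2=(1+\rho^2)d+O(1),\quad E|\mathbf z_i|^4\le Cd^2.$$

Thus $m^{-2}\sum_{i\ne j}\mathbf z_i^T\mathbf z_j$ has mean $O(1)=o(d/n)$ and variance $O(1/N)$. By Chebyshev's inequality, except with probability $O(1/N)=o\{\mathcal P(N)\}$,

$$\mathbf c^T\widehat{\mathbf c}\,\langle g,\widetilde g\rangle\ge(1-2\eta)\rho^2,\qquad|\widehat{\mathbf c}|^2\le(1+\eta)(1+\rho^2)d/m.$$

After rescaling to $|\widehat{\mathbf c}|^2=q$, the pilot is therefore good, with

$$q=\frac{(1-2\eta)^2\rho^4m}{(1+\eta)(1+\rho^2)d}\to0.$$

Apply Theorem 1, and then let $\eta\downarrow0$ and $L\to\infty$. $\square$
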